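# The cost of clustered predictors in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Ghorbani and Yılmaz, the columns of an $n\times p$ design are drawn from $q$ spherical caps. Their algorithm projects out the cap centres, which uses up $q$ of the $n$ observations. We ask what the best convex penalty can achieve for a given arrangement of caps. We allow any linear preprocessing and any convex penalty that depends only on the magnitudes of the coefficients, both chosen after seeing the design. For every arrangement with at least two columns per cap, including those with $q>n$, we determine the largest recoverable sparsity up to an absolute constant. It is attained by basis pursuit with each coefficient weighted by the distance from its column to the nearest other column. For caps of radius $r$ in the worst position, recovering all $s$-sparse vectors by such methods takes on the order of $s\log(ep/s)+sr^{-2}\log(1+qr^2/s)$ observations.

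## 1. Introduction

Let $X$ be a known $n\times p$ matrix, typically with $p\gg n$. The sparse recovery problem is to
$$\text{find } \beta \text{ from } y=X\beta+u, \tag{1}$$
given that $\beta$ has at most $s$ non-zero entries and $\|u\|_2\le\eta$. For Gaussian $X$, $\ell_1$ minimization solves (1) once $n$ is a constant multiple of
$$H(s):=s\log(ep/s),$$
and no matrix allows it a smaller order [7].

When the columns are strongly correlated, two kinds of remedy are common. One multiplies (1) by a decorrelating matrix [8, 12]. The other changes the penalty, for instance to the elastic net, the group Lasso, an ordered weighted $\ell_1$ norm [6], the trace Lasso [10] or a rescaled $\ell_1$ norm [15]. All of these penalties are *sign-invariant*: they depend only on the magnitudes of the coefficients.

Ghorbani and Yılmaz [8] model clustered predictors by drawing each column uniformly from one of $q$ spherical caps. Their clustering removal algorithm (CRA) projects out the centres, normalizes the columns, and then runs a sparse solver. When the centres are known, they prove that $n-q\ge CH(s)$ suffices. Each cluster thus costs one observation, whatever its radius, and nothing is left when the centres span $\mathbb R^n$.

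This note asks the following question. *Given the caps, what is the best that any combination of the two remedies can do, and which combination does it?*

The answer depends on one function. Let the caps have centres $z_j$ and radii $r_j$, let $g$ be a standard Gaussian vector in $\mathbb R^n$, and put
$$K:=\operatorname{conv}\{\pm z_j/r_j: j\le q\},\qquad N(t):=\mathbb E\operatorname{dist}^2\big(g,\sqrt{tn}\,K\big). \tag{2}$$
We prove two statements.

- If $N(Cs)\ge CH(s)$, then basis pursuit with nearest-neighbour weights stably recovers all $s$-sparse vectors. It needs no information about the caps.
- If $s\ge C$ and $N(cs)\le cH(s)$, then no linear preprocessing followed by a sign-invariant convex penalty recovers all $s$-sparse vectors. This holds even if both are designed for the realized $X$ with unlimited computation.

So $N$ is the correct replacement for $n-q$. The second statement is the main contribution.

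The closest positive results concern Gaussian rows. With unit variances and covariance at least $r^2I$, order $r^{-2}s\log p$ observations suffice [18]. A few large eigenvalues add only a cost proportional to their number [14]. For $q$ latent factors with unknown, unequal noise levels, Kelner, Koehler, Meka and Rohatgi [15] learn a column scaling from order $(s^2+q)\log p$ observations. They allow arbitrary loadings, which we do not. For clusters, however, our bound is linear in $s$, is never worse than $q+CH(s)$, and remains useful when $q>n$. Sufficient conditions for randomly perturbed deterministic matrices are given in [1].

The closest negative results concern specially constructed designs. Zhang, Wainwright and Jordan [22] use nearly parallel pairs of columns to defeat coordinate-separable penalties, and [13] builds designs that defeat the Lasso in every basis. The limits of general convex penalties have been studied for independent Gaussian entries [4] and through restricted isometry criteria [20]. To our knowledge, no earlier result identifies the best sign-invariant penalty, with matching bounds, for every member of a family of correlated designs.

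Section 2 collects notation and tools, and Section 3 states the assumptions and the algorithm. Section 4 proves the two bounds. Section 5 evaluates them for orthogonal centres and for centres in the worst position.

## 2. Notations and Background

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. We write $B_1,B_2,B_\infty$ for the unit balls of the corresponding norms. For a vector $b$, the vector $b^{\{k\}}$ keeps the $k$ entries of largest magnitude, and $\sigma_k(b):=\|b-b^{\{k\}}\|_1$.

The function $H$ increases on $[0,p]$, with $H(0):=0$, and $\binom pk\le e^{H(k)}$. For $0<\varepsilon\le1$,
$$\varepsilon H(s)\le H(\varepsilon s)\le\varepsilon\log(e/\varepsilon)\,H(s). \tag{3}$$

### 2.1. Convex penalties

**Definition 1.** A *sign-invariant penalty* is a convex function $f:\mathbb R^p\to\mathbb R$ that is unchanged when any coordinate changes sign. Let $P$ be a matrix with $n$ columns. The pair $(P,f)$ *recovers at order $s$* if every $s$-sparse $\beta$ is the unique minimizer of $f(b)$ subject to $PXb=PX\beta$.

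CRA with basis pursuit as its solver is the case in which $P$ projects out the centres and $f(b)=\sum_i\|PX_i\|_2|b_i|$.

For an integer $k\le p$, let $Q_k:=B_\infty\cap kB_1$. Its vertices are the vectors with $k$ entries $\pm1$ and all other entries zero. Its support function is $\|x\|_{[k]}:=\|x^{\{k\}}\|_1$.

**Lemma 2.** *Let $f$ be a sign-invariant penalty.*

1. *If $|a_i|\le|b_i|$ for all $i$, then $f(a)\le f(b)$.*
2. *There is a set $S$ of size $k$ such that $f(v)\le f(b)$ whenever $v\in Q_k$ and $|b_i|\ge1$ for all $i\in S$.*

*Proof.* In part 1, $a$ lies in the convex hull of the sign changes of $b$. For part 2, choose $S$ to maximize $f(\mathbf 1_S)$ among sets of size $k$. Then $f\le f(\mathbf 1_S)$ at the vertices of $Q_k$, and hence on all of $Q_k$. By part 1, $f(\mathbf 1_S)\le f(b)$. ∎

### 2.2. Gaussian and sub-Gaussian vectors

If $F$ is $R$-Lipschitz, then $\operatorname{Var}F(g)\le R^2$ and
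$$\mathbb E e^{\lambda(F(g)-\mathbb EF(g))}\le e^{\lambda^2R^2/2},\qquad \mathbb P\big(F(g)\le\mathbb EF(g)-x\big)\le e^{-x^2/(2R^2)} \tag{4}$$
for $\lambda\in\mathbb R$ and $x>0$. See [2] for these facts and for the symmetrization, contraction and bounded difference inequalities. For any norm and any fixed $x$, symmetry and the triangle inequality give
$$\mathbb E\|g-x\|\ge\mathbb E\|g\|. \tag{5}$$

For a bounded set $T$, put $\operatorname{wd}(T):=\mathbb E\sup_{x\in T}\langle g,x\rangle$ and $\operatorname{rad}(T):=\sup_{x\in T}\|x\|_2$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm [21]. We need two comparison theorems.

**Theorem 3** (Gordon [9]; see also [19]). *Let $T\subset S^{p-1}$ be compact and let $\psi$ be continuous on $B_2\subset\mathbb R^n$. Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$, $g'\in\mathbb R^p$ and $\gamma\in\mathbb R$ have independent standard Gaussian entries. Then*
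$$\mathbb E\min_{v\in T}\max_{w\in B_2}\big[\langle w,Gv\rangle+\gamma\|w\|_2-\psi(w)\big]\ge\mathbb E\min_{v\in T}\max_{w\in B_2}\big[\langle g,w\rangle+\|w\|_2\langle g',v\rangle-\psi(w)\big].$$

**Theorem 4** (Talagrand; see [21, §8.6]). *Let $\xi$ be a centred random vector with $\|\xi\|_{\psi_2}\le1$, and let $T$ be a bounded set containing $0$. Then $\mathbb E\sup_{a\in T}\langle\xi,a\rangle\le C\operatorname{wd}(T)$. Moreover, with probability at least $1-2e^{-x^2}$,*
$$\sup_{a\in T}\langle\xi,a\rangle\le C\big(\operatorname{wd}(T)+x\operatorname{rad}(T)\big).$$

## 3. Assumptions and the Algorithm

The cap with centre $z\in S^{n-1}$ and radius $r$ is $\{x\in S^{n-1}:\langle x,z\rangle\ge\sqrt{1-r^2}\}$.

**Assumption 1.** There are $q$ caps with arbitrary centres $z_j$ and radii $0<r_j\le1/\sqrt2$. Each index $i\le p$ is assigned to a cap, whose centre and radius we denote by $z_{(i)}$ and $r_{(i)}$. The columns $X_i$ are independent and uniform on their caps.

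**Assumption 2.** At least two indices are assigned to each cap.

**Assumption 3.** We have $\log(ep)\le c_0n$, where $c_0<1/10$ is an absolute constant fixed in the proof of Theorem 8.

The caps may overlap, their radii may differ by any factor, and $q$ may be as large as $p/2$. We write $\Gamma:=\operatorname{diag}(r_{(1)},\dots,r_{(p)})$.

> **Algorithm 1: Nearest-neighbour basis pursuit**
>
> **Step 1.** Compute $\omega_i:=\min_{l\ne i}\|X_i-X_l\|_2$ for each $i$.
>
> **Step 2.** Return a minimizer $\hat\beta$ of $\sum_i\omega_i|b_i|$ subject to $\|Xb-y\|_2\le\eta$.

Scaling a column by the size of its idiosyncratic part is an idea found in both [8] and [15]. Step 1 estimates that size without finding the clusters.

We call $N(t)$, defined in (2), the *effective number of observations*. It is the expected residual sum of squares when pure noise is regressed on the centres under a weighted $\ell_1$ constraint. It is positive and non-increasing, and
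$$n-\dim\operatorname{span}(z_1,\dots,z_q)\le N(t)\le N(0)=n. \tag{6}$$

## 4. Theoretical Recovery Guarantees and Their Optimality

Assumptions 1–3 are in force from now on. Write
$$X_i=\sqrt{1-\rho_i^2}\;z_{(i)}+\rho_i\theta_i,$$
where $0\le\rho_i\le r_{(i)}$ and $\theta_i$ is a unit vector orthogonal to $z_{(i)}$. By rotation invariance, $\theta_i$ is uniform on the unit sphere of $z_{(i)}^\perp$ and independent of $\rho_i$.

**Lemma 5.** *For each $i$ we have $\omega_i\le2r_{(i)}$, and*
$$\mathbb P(\rho_i\le r_{(i)}/2)\le2^{2-n},\qquad\mathbb P(\omega_i\le r_{(i)}/2)\le p\,2^{2-n}.$$

*Proof.* Put $r=r_{(i)}$. The cap has diameter $2r$ and contains another column, so $\omega_i\le2r$.

The projection $\rho_i\theta_i$ lies in an $(n-1)$-dimensional ball of radius $r$. Its density there is proportional to $(1-\|x\|_2^2)^{-1/2}\in[1,\sqrt2]$. It therefore falls in any fixed ball of radius $r/2$ with probability at most $\sqrt2\cdot2^{1-n}$. Apply this to the ball centred at $0$. Then apply it, conditionally on the other columns, to the balls centred at their projections onto $z_{(i)}^\perp$. ∎

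We first analyse Algorithm 1. The use of Gordon's theorem for this purpose is standard [5, 18]. Here we apply it to the distance from a multiple of $K$.

**Theorem 6.** *There is an absolute constant $C_1$ with the following property. Let $1\le s\le p$ and suppose that $\nu:=N(C_1s)\ge C_1H(s)$. Then, with probability at least $1-2e^{-c\nu}$, for all $\beta\in\mathbb R^p$ and all $\|u\|_2\le\eta$, Algorithm 1 satisfies*
$$\|\Gamma(\hat\beta-\beta)\|_2\le\frac{4\,\sigma_s(\Gamma\beta)}{\sqrt s}+128\sqrt{\frac n\nu}\;\eta .$$

*Proof.* Let $G$ be a standard Gaussian matrix independent of the $\rho_i$. Let $G_i^\perp$ be the projection of its $i$th column onto $z_{(i)}^\perp$. We may take $\theta_i=G_i^\perp/\|G_i^\perp\|_2$. Then
$$X_i=\lambda_i(G_i+\tau_iz_{(i)}),\qquad\lambda_i:=\frac{\rho_i}{\|G_i^\perp\|_2},\qquad\tau_i:=\frac{\sqrt{1-\rho_i^2}}{\lambda_i}-\langle G_i,z_{(i)}\rangle .$$

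Consider the event that, for all $i$, both $\rho_i$ and $\omega_i$ are at least $r_{(i)}/2$ and $\sqrt n/2\le\|G_i^\perp\|_2\le\|G_i\|_2\le2\sqrt n$. By Lemma 5 and (4), it fails with probability at most $Cp^2e^{-cn}$. Since $n\ge\nu\ge C_1\log(ep)$, this is at most $e^{-c\nu}$, with a smaller $c$, when $C_1$ is large. On this event,
$$\frac14\le\frac{\omega_i}{\sqrt n\,\lambda_i}\le8,\qquad|\tau_i|\le\frac{6\sqrt n}{r_{(i)}}. \tag{7}$$
Hence, for $h\in\mathbb R^p$ and $v_i:=\lambda_ih_i$,
$$Xh-Gv\in6\sqrt n\,\|v\|_1K. \tag{8}$$

Let $T:=S^{p-1}\cap128\sqrt s\,B_1$. Then $\operatorname{wd}(T)\le129\,\mathbb E\|(g')^{\{s\}}\|_2\le C\sqrt{H(s)}$. Take $C_1\ge768^2$, let $\psi$ be the support function of $\sqrt{C_1sn}\,K$, and put
$$F(x):=\operatorname{dist}(x,\sqrt{C_1sn}\,K)=\max_{w\in B_2}\big[\langle x,w\rangle-\psi(w)\big].$$
Since $\operatorname{Var}F(g)\le1$, we have $\mathbb EF(g)\ge\sqrt\nu-1$. For large $C_1$, Theorem 3 gives
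$$\mathbb E\min_{v\in T}F(Gv)\ge\mathbb EF(g)-\operatorname{wd}(T)-1\ge\tfrac34\sqrt\nu .$$
The minimum is a 1-Lipschitz function of $G$. So it is at least $\sqrt\nu/2$ with probability at least $1-e^{-\nu/32}$.

By (8), $\|Xh\|_2\ge F(Gv)$ whenever $v\in T$. Distinguishing whether or not $v/\|v\|_2$ lies in $T$, we obtain for every $h$
$$\|v\|_2\le\frac{\|v\|_1}{128\sqrt s}+\frac{2\|Xh\|_2}{\sqrt\nu}.$$
Let $\Omega:=\operatorname{diag}(\omega_i)$. By (7),
$$\|\Omega h\|_2\le\frac{\|\Omega h\|_1}{4\sqrt s}+16\sqrt{\frac n\nu}\,\|Xh\|_2. \tag{9}$$

Now take $h=\hat\beta-\beta$, so that $\|Xh\|_2\le2\eta$. Since $\|\Omega\hat\beta\|_1\le\|\Omega\beta\|_1$, splitting off the $s$ largest entries of $\Omega\beta$ gives
$$\|\Omega h\|_1\le2\sqrt s\,\|\Omega h\|_2+2\sigma_s(\Omega\beta).$$
Substituting in (9) yields $\|\Omega h\|_2\le\sigma_s(\Omega\beta)/\sqrt s+64\sqrt{n/\nu}\,\eta$. Finally, use $r_{(i)}/2\le\omega_i\le2r_{(i)}$. ∎

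For the converse we need to know that a few low-dimensional subspaces cannot approximate a Gaussian vector well, in any norm.

**Lemma 7.** *Let $\|\cdot\|_*\le R\|\cdot\|_2$ be a norm on $\mathbb R^n$, and let $\Lambda\ge1$. Let $E$ be a union of at most $e^\Lambda$ subspaces, each of dimension at most $\Lambda$. If $\min_{x\in E}\|g-x\|_*\le\delta$ with probability at least $1/2$, then*
$$\mathbb E\|g\|_*\le\max\{4\delta,\;7R\sqrt\Lambda\}.$$

*Proof.* Suppose that $\mu:=\mathbb E\|g\|_*>4\delta$. By Markov's inequality, $\|g\|_*\le4\mu$ with probability at least $3/4$. So with probability at least $1/4$, some $x\in E$ has $\|x\|_*\le5\mu$ and $\|g-x\|_*\le\mu/4$.

The set $\{x\in E:\|x\|_*\le5\mu\}$ has a $\mu/4$-net in $\|\cdot\|_*$ with at most $(41e)^\Lambda$ points. By (4) and (5), $g$ lies within $\mu/2$ of a given net point with probability at most $e^{-\mu^2/(8R^2)}$. Thus $1/4\le(41e)^\Lambda e^{-\mu^2/(8R^2)}$, which gives $\mu^2\le49R^2\Lambda$. ∎

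**Theorem 8.** *There are absolute constants $c_2,C_2>0$ such that, for $C_2\le s\le p$, the following holds with probability at least $1-5e^{-c_2H(s)}$. For every sign-invariant penalty $f$, there are an $s$-sparse $\beta\ne0$ and a vector $\beta'$ such that:*

1. *$f(\beta')\le f(2\beta')\le f(\beta)$ and $\|\Gamma\beta'\|_2\le\frac12\|\Gamma\beta\|_2$;*
2. *$\|X\beta'-X\beta\|_2\le C_2\sqrt{N(c_2s)/n}\;\|\Gamma\beta\|_2$;*
3. *$X\beta'=X\beta$ if $N(c_2s)\le c_2H(s)$.*

The event does not depend on $f$, so $f$ may depend on $X$. Lemma 2 gives no control over the set $S$ that a penalty finds most expensive. We therefore show that *every* set of size $k$ lies in the support of a signal that can be imitated from within $Q_k$.

*Proof.* **Setup.** Let $D$ be diagonal with $D_{ii}=\sqrt n/\big(r_{(i)}\sqrt{1-\rho_i^2}\big)$. Then
$$Y:=XD=M+\Xi,\qquad M_i=\frac{\sqrt n}{r_{(i)}}z_{(i)},\qquad\Xi_i=\frac{\rho_i}{r_{(i)}\sqrt{1-\rho_i^2}}\,\sqrt n\,\theta_i .$$
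The matrix $M$ is deterministic, and $MB_1=\sqrt n\,K$.

The fraction in $\Xi_i$ is at most $\sqrt2$. The columns of $\Xi$ are therefore independent, symmetric and of bounded sub-Gaussian norm, so $\Xi$ has bounded sub-Gaussian norm as a vector in $\mathbb R^{np}$. By Theorem 4 there is an absolute $C_0\ge1$ such that, for every bounded set $\mathcal T\ni0$ of matrices,
$$\mathbb P\Big(\sup_{A\in\mathcal T}\langle\Xi,A\rangle>C_0\big(\operatorname{wd}(\mathcal T)+x\operatorname{rad}(\mathcal T)\big)\Big)\le2e^{-x^2}. \tag{10}$$

Split the indices of each cap into *cells* of size two or three. There are at least $p/3$ cells. For a cell $\alpha$, let $d_\alpha\in\mathbb R^p$ be supported on $\alpha$, with entries $(\sqrt3,-\sqrt3)$ or $(1,1,-2)$. Then
$$Md_\alpha=0,\qquad\|d_\alpha\|_2^2=6,\qquad\|d_\alpha\|_1\le4 .$$

We now fix the constants. Put $A_0:=140C_0+2$ and $c_0:=1600/A_0^2$. Let $L_0\ge4$ be the absolute constant determined in Step 3. Choose a negative power of two $\varepsilon$ with
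$$\max\big\{4(A_0+2)\varepsilon,\;560\sqrt{\varepsilon\log(e/\varepsilon)}\big\}\le\frac1{10C_0},$$
and put $c_2:=\varepsilon^4e^{-L_0}/12800$.

Let $k$ be the largest power of two not exceeding $e^{-L_0}s$. By taking $C_2$ large, we ensure that $k\ge\max\{1/\varepsilon,(1112C_0)^2\}$. Set
$$L:=\log(ep/k)\ge L_0,\qquad t:=\varepsilon^4k,\qquad R:=\min\Big\{\frac{80}{\sqrt L},\;\varepsilon\sqrt{\frac k{N(t)}}\Big\}.$$
Since $s\le2e^{L_0}k$, we have $c_2s\le t$ and $c_2H(s)\le\varepsilon^2kL/6400$. Thus $N(t)\le N(c_2s)$, and
$$N(c_2s)\le c_2H(s)\quad\Longrightarrow\quad R=80/\sqrt L. \tag{11}$$

We will compare a random set $V$ with a deterministic set $W$:
$$V:=\{w:\|Y^Tw\|_{[k]}\le k\},\qquad W:=\{w:\|w\|_2\le R,\ \|M^Tw\|_{[k]}\le A_0k\}.$$

**Step 1: $\operatorname{wd}(W)\le\sqrt k/(10C_0)$.** Let $\|x\|_*:=\sup_{w\in W}\langle w,x\rangle$. This is a norm. It satisfies $\|x\|_*\le R\|x\|_2$, and $\|Ma\|_*\le A_0k$ for $a\in Q_k$.

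By (2) and Markov's inequality, with probability at least $3/4$ we can write
$$g=Ma+e,\qquad\|a\|_1\le\varepsilon^2\sqrt k,\qquad\|e\|_2\le2\sqrt{N(t)}.$$
The entries of $a-a^{\{\varepsilon k\}}$ have magnitude at most $\varepsilon/\sqrt k$, so this vector lies in $(\varepsilon/\sqrt k)Q_k$. Hence
$$\|g-Ma^{\{\varepsilon k\}}\|_*\le A_0\varepsilon\sqrt k+2R\sqrt{N(t)}\le(A_0+2)\varepsilon\sqrt k .$$
Apply Lemma 7 to the spans of $\varepsilon k$ columns of $M$, with $\Lambda=H(\varepsilon k)$. By (3), $7R\sqrt\Lambda\le560\sqrt{k\varepsilon\log(e/\varepsilon)}$. The claim follows from the choice of $\varepsilon$.

**Step 2: with probability at least $1-2e^{-kL}$, $V\cap RB_2\subset W$.** For a vertex $v$ of $Q_k$, the set $\{wv^T:w\in W\}$ has width $\sqrt k\operatorname{wd}(W)\le k$ and radius at most $R\sqrt k$. There are at most $e^{2kL}$ vertices. By (10) with $x=\sqrt{3kL}$ and a union bound, with the stated probability,
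$$\sup_{w\in W}\|\Xi^Tw\|_{[k]}\le C_0(1+80\sqrt3)k\le140C_0k .$$
Suppose some $w\in V\cap RB_2$ lies outside $W$. Shrink it until $\|M^Tw\|_{[k]}=A_0k$. It then lies in $V\cap W$. But $\|Y^Tw\|_{[k]}\ge(A_0-140C_0)k=2k$, a contradiction.

**Step 3: if $R=80/\sqrt L$, then $V\subset RB_2$ outside a further event of probability $e^{-2kL}$.** We use Mendelson's small-ball method [17], which was applied to inclusions of random polytopes in [11]; see also [16].

Fix $w\in W$ with $\|w\|_2=R$. Fewer than $k$ indices have $|\langle w,M_i\rangle|>A_0$. So at least $p/3-k\ge p/4$ cells have a centre $z$ with
$$|\langle w,z\rangle|\le A_0/\sqrt n\le R/2,$$
where the last inequality follows from Assumption 3. Let $i$ belong to such a cell $\alpha$. The projection of $w$ onto $z^\perp$ has norm at least $R/2$. Therefore, when $\rho_i\ge r_{(i)}/2$,
$$|\langle w,\Xi_i\rangle|\ge20\sqrt{n/L}\;|U|,$$
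where $U$ is the component of $\theta_i$ along that projection.

The variable $U^2$ is distributed as $\gamma^2/(\gamma^2+\chi^2)$, where $\gamma$ is standard Gaussian and $\chi^2$ is an independent chi-square variable with $n-2$ degrees of freedom. If $\gamma^2\ge L/4$ and $\chi^2\le2n$, then $U^2\ge L/(16n)$. Together with Lemma 5, this shows that $|\langle w,\Xi_i\rangle|\ge5$ with probability at least $ce^{-L/4}$. The other terms of $\langle w,\Xi d_\alpha\rangle$ are independent of this one and symmetric, and $|(d_\alpha)_i|\ge1$. So $|\langle w,\Xi d_\alpha\rangle|\ge5$ with at least half that probability. With $\phi(x):=\min\{1,(|x|-4)_+\}$, we get
$$\sum_\alpha\mathbb E\,\phi(\langle w,\Xi d_\alpha\rangle)\ge c\,p\,e^{-L/4}.$$

Let $Z$ be the supremum over $w\in W$ of $\sum_\alpha\big[\mathbb E\phi(\langle w,\Xi d_\alpha\rangle)-\phi(\langle w,\Xi d_\alpha\rangle)\big]$. Let $\epsilon_\alpha$ be independent random signs. Symmetrization, contraction and Theorem 4 give
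$$\mathbb EZ\le2\,\mathbb E\sup_{w\in W}\Big\langle w,\sum_\alpha\epsilon_\alpha\Xi d_\alpha\Big\rangle\le C\sqrt p\,\operatorname{wd}(W)\le C\sqrt{pk}.$$
By the bounded difference inequality, $Z\le C\sqrt{pk}+\sqrt{pkL}$ with probability at least $1-e^{-2kL}$. Since $p=ke^{L-1}$, every $w\in W$ of norm $R$ then satisfies
$$\sum_\alpha\phi(\langle w,\Xi d_\alpha\rangle)\ge k\big(ce^{3L/4}-C\sqrt L\,e^{L/2}\big).$$
These constants do not depend on $\varepsilon$ or $L_0$. We choose $L_0$ so that the right side is at least $k$ for all $L\ge L_0$.

So at least $k$ cells have $|\langle w,Yd_\alpha\rangle|>4$. Each contains an index with $|\langle w,Y_i\rangle|>1$, and hence $w\notin V$. By Step 2, $V$ contains no vector of norm $R$. As $V$ is convex and contains $0$, the claim follows.

**Step 4: with probability at least $1-2e^{-kL}$, every set $S$ of size $k$ admits a $3k$-sparse vector $b$ with**
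$$|b_i|\ge1\ \ (i\in S),\qquad\|b\|_2^2=6k,\qquad\|Yb\|_*\le k/2. \tag{12}$$
Fix $k$ distinct cells $\alpha_1,\dots,\alpha_k$, and let $(h_{lm})$ be a $k\times k$ Hadamard matrix. The vectors $b^l:=\sum_mh_{lm}d_{\alpha_m}$ are orthogonal, have squared norm $6k$, and satisfy $Mb^l=0$. Thus
$$\sum_{l=1}^k\|Yb^l\|_*=\sup_{A\in\mathcal T}\langle\Xi,A\rangle,\qquad\mathcal T:=\Big\{\sum_lw_l(b^l)^T:\ w_1,\dots,w_k\in W\Big\}.$$
Here $\operatorname{wd}(\mathcal T)=k\sqrt{6k}\operatorname{wd}(W)$, and orthogonality gives $\operatorname{rad}(\mathcal T)\le\sqrt6\,kR$.

Apply (10) with $x=\sqrt{2kL}$, and take a union bound over the at most $e^{kL}$ collections of $k$ cells. For every collection we obtain
$$\min_l\|Yb^l\|_*\le C_0\big(\sqrt{6k}\operatorname{wd}(W)+278\sqrt k\big)\le k/2 .$$
Every $S$ of size $k$ is covered by some collection, which proves (12).

**Step 5: conclusion.** The events above hold together with probability at least $1-5e^{-kL}$, and $kL\ge c_2H(s)$. Given $f$, apply Lemma 2 to the sign-invariant penalty $b\mapsto f(Db)$. This gives a set $S$, and we take $b$ as in (12).

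By Step 2, $\langle w,Yb\rangle\le k/2$ on $V\cap RB_2$. By homogeneity,
$$\langle w,Yb\rangle\le\tfrac12\max\big\{\|Y^Tw\|_{[k]},\;k\|w\|_2/R\big\}\qquad\text{for all }w. \tag{13}$$
The right side is at most the support function of $\frac12YQ_k+\frac k{2R}B_2$. So some $v\in\frac12Q_k$ has $\|Yb-Yv\|_2\le k/(2R)$.

If $R=80/\sqrt L$, Step 3 shows that the first term attains the maximum in (13), and we can choose $v$ with $Yv=Yb$. Otherwise $k/(2R)=\sqrt{kN(t)}/(2\varepsilon)$.

Put $\beta:=Db$ and $\beta':=Dv$. Then $\beta$ is $s$-sparse because $3k\le s$, and Lemma 2 gives $f(\beta')\le f(2\beta')\le f(\beta)$. The diagonal entries of $\Gamma D$ lie in $[\sqrt n,\sqrt{2n}]$, so
$$\|\Gamma\beta\|_2\ge\sqrt{6nk},\qquad\|\Gamma\beta'\|_2\le\sqrt{nk/2}.$$
This proves part 1, and part 2 with $C_2\ge1/\varepsilon$. Part 3 follows from (11). ∎

Combining Theorems 6 and 8 answers the question of the introduction.

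**Theorem 9.** *Suppose that $X$ satisfies Assumptions 1–3, and define*
$$s_*:=\max\{s\in\{0,\dots,p\}:\ N(s)\ge H(s)\}.$$

1. *If $1\le s\le cs_*$, then with probability at least $1-2e^{-cH(s_*)}$, Algorithm 1 recovers every $s$-sparse vector exactly from noiseless data.*
2. *If $C(s_*+1)\le s\le p$, then with probability at least $1-5e^{-cH(s)}$, no pair $(P,f)$ of a matrix and a sign-invariant penalty recovers at order $s$.*

*Proof.* In part 1, monotonicity and (3) give $N(C_1s)\ge N(s_*)\ge H(s_*)\ge C_1H(s)$. Apply Theorem 6.

In part 2, they give $N(c_2s)\le N(s_*+1)<H(s_*+1)\le c_2H(s)$. Theorem 8 then supplies an $s$-sparse $\beta$ and some $\beta'\ne\beta$ with $PX\beta'=PX\beta$ and $f(\beta')\le f(\beta)$. ∎

**Remark 1.** By (6), Theorem 6 applies whenever $n-q\ge C_1H(s)$. This is the condition of [8], now without knowledge of the centres, the clusters or $q$. The proof uses only that the weights are within a factor of two of the radii, so for equal radii ordinary basis pursuit is already optimal.

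For unequal radii the weights are needed. Put columns 1 and 2 on a cap whose radius tends to zero, and at least $n$ other columns on a fixed cap. Then $X_1-X_2$ is a combination of the other columns whose $\ell_1$ norm tends to zero. Ordinary basis pursuit fails at $s=2$, although $N\ge n-2$. In this sense it is the normalization in CRA that matters, and the projection can be omitted.

**Remark 2.** The function $N$ also governs the tolerable noise. For $s$-sparse $\beta$, Theorem 6 gives a small relative error in the norm $\|\Gamma\cdot\|_2$ when $\eta\le c\sqrt{N(C_1s)/n}\,\|\Gamma\beta\|_2$.

Conversely, let $f$ be a sign-invariant norm, take $\beta$ from Theorem 8, and let $\eta\ge C_2\sqrt{N(c_2s)/n}\,\|\Gamma\beta\|_2$. Every minimizer $\hat\beta$ of $f(b)$ subject to $\|Xb-X\beta\|_2\le\eta$ has $f(\hat\beta)\le f(\beta')\le f(\beta)/2$. Its relative error in the norm $f$ is therefore at least $1/2$.

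**Remark 3.** Neither Assumption 2 nor sign invariance can be dropped from the lower bound. Take a restricted isometry of rank $n$ with unit columns, and put a tiny cap holding one column around each of them. Then $N(1)$ is arbitrarily small, yet basis pursuit succeeds.

As for sign invariance, suppose that any $2s$ columns are linearly independent. Let $f$ be the atomic norm [5] generated by the $s$-sparse vectors $a$ with $\|Xa\|_2=1$. Then $f(b)\ge\|Xb\|_2$. Equality holds exactly when $b$ is $s$-sparse, because it forces all atoms in an optimal decomposition to have the same image. So $f$ recovers at order $s$, although we know no efficient way to evaluate it.

## 5. Performance on Particular Arrangements

### 5.1. Orthogonal centres

For orthogonal centres, only the tightest clusters cost an observation. Let $\kappa(t)$ be the largest number of caps whose radii sum to at most $\sqrt{tn}$.

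**Proposition 10.** *If the centres are orthonormal, then*
$$N(4t)\le n-\kappa(t)+2,\qquad N(t/16)\ge\tfrac14\big(n-\kappa(t)\big).$$

*Proof.* Take $z_j=e_j$ and $r_1\le\dots\le r_q$, and write $\kappa=\kappa(t)$. Let $F$ be the distance from $(g_1,\dots,g_\kappa)$ to $\{x\in\mathbb R^\kappa:\sum_jr_j|x_j|\le2\sqrt{tn}\}$. Markov's inequality gives $\mathbb P(F=0)\ge1/2$. Hence $(\mathbb EF)^2\le\frac12\mathbb EF^2$, and so $\mathbb EF^2\le2\operatorname{Var}F\le2$. The remaining coordinates contribute at most $n-\kappa$, which proves the first bound.

If $\kappa=q$, the second bound follows from (6). Otherwise put
$$w_j:=\operatorname{sign}(g_j)\min\{1,r_j/r_{\kappa+1}\}\quad(j\le q),\qquad w_j:=\operatorname{sign}(g_j)\quad(j>q).$$
The number $a:=\|w\|_1$ is deterministic. It is at least $n-\kappa$, at least $\sqrt{tn}/r_{\kappa+1}$, and at least $\|w\|_2^2$. For $x\in\frac14\sqrt{tn}\,K$ we have $\langle x,w\rangle\le\sqrt{tn}/(4r_{\kappa+1})\le a/4$, so
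$$\|g-x\|_2^2\ge\langle g-x,w\rangle-\tfrac14\|w\|_2^2\ge\langle g,w\rangle-\tfrac a2 .$$
Therefore $N(t/16)\ge(\sqrt{2/\pi}-\frac12)a\ge a/4$. ∎

Thus $q$ in the condition of [8] is replaced by the number of caps whose radii add up to about $\sqrt{sn}$. The resulting condition is both sufficient and necessary, up to constants.

### 5.2. Centres in the worst position

**Corollary 11.** *Let $2q\le p$, $1\le s\le p$ and $0<r\le1/\sqrt2$, and put*
$$n_*:=s\log\frac{ep}s+\frac s{r^2}\log\Big(1+\frac{qr^2}s\Big).$$

1. *If $n\ge Cn_*$, then for any $q$ caps of radii at least $r$, Theorem 6 applies with $\nu\ge n/16$.*
2. *If $s\ge C$ and $n\le cn_*$, there are $q$ caps of radius $r$ for which, with probability at least $1-5e^{-cH(s)}$, no pair $(P,f)$ recovers at order $s$.*

*Proof.* Put $m:=s/r^2$.

*Part 1.* If $q\le m$, then $n_*\ge q/2$, and (6) gives $\nu\ge n/2$.

Suppose $q>m$, and let $m':=\lceil16C_1m\rceil$. We use Maurey's sampling argument. A point of $\operatorname{conv}\{\pm z_j\}$ is the mean of a distribution on the vectors $\pm z_j$. Averaging $m'$ independent samples shows that it lies within $1/\sqrt{m'}$ of an average of $m'$ of them. So $\sqrt{C_1sn}\,K$ lies within $\sqrt n/4$ of a finite set $J$ with
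$$\log|J|\le\log\binom{2q+m'}{m'}\le Cm\log(1+q/m)\le n/32 .$$
By (4) and (5),
$$\mathbb E\min_{x\in J}\|g-x\|_2\ge\mathbb E\|g\|_2-\sqrt{2\log|J|}\ge\sqrt n/2.$$
Hence $\nu\ge n/16$. In both cases $\nu\ge C_1H(s)$ when the constant in $n\ge Cn_*$ is large.

*Part 2.* By Theorem 8, it suffices to find centres with $N(c_2s)\le c_2H(s)$. If $n\le c_2H(s)$, any centres will do.

Otherwise, take $c\le c_2/128$ and put $x:=q/m$. Then $n\le2cm\log(1+x)$. Since $\log(1+x)\le x/\sqrt{1+x}$, we get $q/n\ge\sqrt{1+x}/(2c)\ge5$. The integer $d:=\lfloor\log_5(q/n)\rfloor$ satisfies $1\le d\le n$ and
$$d\ge\tfrac14\log(q/n)\ge\tfrac18\log(1+x).$$
It follows that $n\le16cmd\le c_2md/8$.

Split the $n$ coordinates into $\lceil n/d\rceil\le2n/d$ blocks of size at most $d$. In the unit sphere of each block, choose a $\frac12$-net with at most $5^d$ points. Its convex hull contains half the unit ball of the block. This uses at most $n5^d\le q$ centres, and we place the others arbitrarily.

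By the Cauchy–Schwarz inequality, $\operatorname{conv}\{\pm z_j\}\supset\sqrt{d/(8n)}\,B_2$. Hence $\sqrt{c_2sn}\,K\supset\sqrt n\,B_2$, and
$$N(c_2s)\le\mathbb E(\|g\|_2-\sqrt n)_+^2\le1\le c_2H(s).\qquad∎$$

The second term of $n_*$ is the cost of the clusters. It is of order $q$ when $r\le\sqrt{s/q}$, and it is much smaller than $q$ when $r\gg\sqrt{s/q}$.

**Remark 4.** Better decorrelation could not give these guarantees through the restricted isometry property. Take $q=n$, $z_j=e_j$, a small constant radius $r$, and columns $2j-1$ and $2j$ on cap $j$. By Corollary 11, Algorithm 1 recovers all vectors of sparsity $cr^2n$.

By (10), the operator norm of $\Xi$ is at most $C\sqrt n$ with high probability. Then every matrix $P$ satisfies
$$\sum_j\|P(Y_{2j-1}-Y_{2j})\|_2^2\le Cn\|P\|_F^2\le Cr^2\sum_j\|PY_{2j}\|_2^2 .$$
So for every $P\ne0$, two columns of $PX$ make an angle $O(r)$. A gap between recovery and preconditioned restricted isometry was shown, with a different construction, in [3].

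## 6. Conclusions and Future Work

In the cap model, the effective number of observations $N$ determines, up to constants, what sign-invariant convex penalties can recover. A weighted $\ell_1$ norm computed from nearest neighbours reaches this limit for every arrangement of caps. Removing the clusters, or tailoring a sign-invariant penalty to them, improves the recoverable sparsity by at most a constant factor.

Our constants are large, and we have not run numerical experiments, so constant-factor gains from these methods may still matter in practice. The exact phase transition remains to be found.

The lower bound does not cover penalties that use the signs of the coefficients, such as penalties on cluster sums, and it does not cover non-convex methods. By Remark 3, an extension to all convex penalties would have to restrict their computational cost. It would be interesting to find a quantity that plays the role of $N$ for all polynomial-time methods.
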